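# A Law of Inertia for Stable Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indefinite quadratic programming problem is called stable if its homogeneous problem has a strictly feasible point and no non-zero Karush–Kuhn–Tucker point. We prove that two stable problems of the same size, with the same fixed constraints, can be joined by a path of stable problems after the addition of dummy variables if and only if their sets of recession directions of non-positive curvature have the same simple homotopy type. Every finite simple homotopy type occurs, and the relation is undecidable. For problems in $n$ variables with sign constraints only, there are $2^{(1/2+o(1))n^3}$ classes. For these problems, the degree is the only invariant if non-symmetric matrices are admitted along the path.

## 1. Introduction

Let $D\in\mathbb R^{n\times n}$ be symmetric, and let $A\in\mathbb R^{m\times n}$, $F\in\mathbb R^{s\times n}$, $c\in\mathbb R^n$, $b\in\mathbb R^m$, $d\in\mathbb R^s$, where $m$ and $s$ may be zero. This paper deals with the quadratic programming (QP) problem

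$$\begin{cases}\text{Minimize } \frac12x^TDx+c^Tx\\ \text{subject to } x\in\mathbb R^n,\ Ax\ge b,\ Fx\ge d,\end{cases}\tag{1.1}$$

in which $(D,A,c,b)$ may vary and $(F,d)$ is fixed. A feasible point $x$ is a *Karush–Kuhn–Tucker (KKT) point* if there are $u\ge0$ and $v\ge0$ with

$$Dx+c=A^Tu+F^Tv,\qquad u^T(Ax-b)+v^T(Fx-d)=0.$$

We write $S(D,A,c,b,F,d)$ for the set of these points. The pair $(D,A)$ will be called *stable* (for $F$) if

$$S(D,A,0,0,F,0)=\{0\}\tag{1.2}$$

and

$$A^Tu+F^Tv=0,\ u\ge0,\ v\ge0\ \Longrightarrow\ (u,v)=0.\tag{1.3}$$

By Gordan's theorem, (1.3) means that $Ax>0$ and $Fx>0$ for some $x$. If $m=0$ and $F=I$, we speak of the *sign-constrained case*. The stable matrices are then the symmetric $R_0$-matrices of linear complementarity theory [12].

Tam and Yen [22, Theorem 3.1] proved that, if $(D,A)$ is stable, the KKT point set is upper semicontinuous at $(D,A,c,b)$ for all $c$ and $b$. They also proved that (1.2) is necessary for upper semicontinuity when the KKT point set is bounded and $Fx=d$ is solvable [22, Theorem 2.1]. Related results can be found in [7], [18] and [21]. These results are local in the data. We are interested in the corresponding global question: *which stable problems can be deformed into one another without loss of stability?* Continuation arguments rest on such deformations, because no KKT point escapes to infinity along them.

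Without constraints, the answer is Sylvester's law of inertia: the only invariant is the number of negative eigenvalues. In the sign-constrained case, the classical invariant is the degree (see [15] and [12, Chapter 6]). We shall use the *negative link*

$$L(D,A)=\{x:\ \|x\|=1,\ Ax\ge0,\ Fx\ge0,\ x^TDx\le0\}.$$

Two stable pairs will be called *equivalent* if they can be joined by a path of stable pairs after adding finitely many dummy variables $y_i\ge0$, each with the cost $\frac12y_i^2$. We prove the following.

- Two stable pairs with the same $n$, $m$, $F$ are equivalent if and only if their negative links have the same simple homotopy type. Every finite simple homotopy type occurs when enough variables are available (Theorem 3.1).
- In the sign-constrained case with $n$ variables, the number of equivalence classes and the number of connected components of the set of stable matrices are both $2^{(1/2+o(1))n^3}$ (Theorem 4.1).
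- Exactly one class contains problems without KKT points, namely the class with contractible link. No algorithm decides membership in this class (Theorem 5.1 and Corollary 5.1).
- Two $R_0$-matrices, not necessarily symmetric, can be joined through $R_0$-matrices after adding dummy variables if and only if their degrees agree (Theorem 5.2).

The classification requires dummy variables. We do not describe the individual components for a fixed $n$.

Our main step is the deformation of an arbitrary stable problem into a problem defined by a graph. The graph forms are of Motzkin–Straus type [19], and the combinatorial input is a theorem of Boulet, Fieux and Jouve [6]. Replacing points by probability measures of small support is an idea familiar from Vietoris–Rips thickenings [1]. The combination of Hopf's theorem with redundant variables in Theorem 5.2 has a precedent in game theory [13]. For the topology of quadratic inequalities, the Morse theory of KKT points, Whitehead torsion in families of singularities, and sign patterns of principal minors, see [2], [16], [17] and [5], respectively. To our knowledge, neither the classification nor the count has been obtained before.

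Sec. 2 gives the necessary condition for equivalence, and Sec. 3 shows that it is sufficient. The classes are counted in Sec. 4. Sec. 5 contains the remaining results and three examples.

We use the following notation. Norms are Euclidean, $\mathbf 1$ is the vector of ones, $J=\mathbf 1\mathbf 1^T$, and $\Sigma=\{x\ge0:\mathbf 1^Tx=1\}$ in the relevant dimension. The positive and negative parts of $w$ are $w^+$ and $w^-$. For a polyhedral cone $C$, let $C^*=\{g:g^Tx\ge0\ \forall x\in C\}$. For any square matrix $M$, put

$$S_0(M,C)=\{x\in C:\ Mx\in C^*,\ x^TMx=0\}.$$

We call $M$ *stable on* $C$ if $S_0(M,C)=\{0\}$. By Farkas' lemma, (1.2) says that $D$ is stable on $\{x:Ax\ge0,\ Fx\ge0\}$. If $C$ is the non-negative orthant, we write $S_0(M)$, and a stable $M$ is an $R_0$-*matrix*. The negative link of a symmetric $M$ on the orthant is denoted by $L(M)$. The $R_0$-matrices form an open set. A direct sum is stable on a product cone if and only if both summands are stable.

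## 2. A Necessary Condition for the Equivalence

**Definition 2.1.** *The $k$-th extension of $(D,A)$ is the pair $(D\oplus I_k,[A\ \ 0])$, taken with the fixed matrix $F\oplus I_k$. Two stable pairs for $F$, of the same size, are equivalent if, for some $k$, their $k$-th extensions are joined by a continuous path of stable pairs for $F\oplus I_k$.*

Extensions of stable pairs are stable, so this is an equivalence relation.

Two finite simplicial complexes have the same *simple homotopy type* if one is obtained from the other by finitely many elementary collapses and their inverses [10]. We then write $X\simeq_sY$. The empty set forms a type of its own and is not contractible. We need three known facts.

**(T1)** (Chapman [8].) A continuous surjection between compact polyhedra whose fibers are all contractible is a simple homotopy equivalence. In particular, this holds for a homeomorphism.

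**(T2)** (See [11, Chapter 4].) A continuous semialgebraic real function on a compact semialgebraic set is affine on each simplex of a suitable triangulation of that set.

**(T3)** (Guddat, Jongen and Rückmann [14].) Suppose that a compact set is defined by finitely many $C^2$ equations and inequalities, and that the Mangasarian–Fromovitz condition holds at each of its points. Then the homeomorphism type of the set is unchanged by $C^2$ perturbations of these functions which are sufficiently small in the strong $C^1$ topology.

By (T1) and (T2), every compact semialgebraic set has a well-defined simple homotopy type.

**Lemma 2.1.** *Let $Z\subset\mathbb R^N\times[0,1]$ be compact and semialgebraic, and suppose that its sections $Z_t$ increase with $t$. Then $Z_\delta\simeq_sZ_0$ for all small $\delta>0$.*

*Proof.* Triangulate $Z$ so that $t$ is affine on each simplex. Let $\delta$ be smaller than every positive value of $t$ at a vertex, and put $Z'=Z\cap\{t\le\delta\}$. Every point of $Z'$ has positive barycentric weight on the vertices with $t=0$. Discarding the other weights and renormalizing gives a retraction $Z'\to Z_0\times\{0\}$, whose fibers contract along line segments. On the other hand, the fibers of the projection $Z'\to Z_\delta$ are non-empty compact intervals. Apply (T1) to both maps. ∎

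**Lemma 2.2.** *Let $C$ and $C'$ be polyhedral cones. The negative link of $D\oplus I$ on $C\times C'$ has the simple homotopy type of the negative link $L$ of $D$ on $C$.*

*Proof.* On the first link we have $x\ne0$. After rescaling, this link becomes

$$\{(x,y):\ x\in L,\ y\in C',\ \|y\|^2\le-x^TDx\}.$$

Its projection onto $L$ has non-empty compact convex fibers, so (T1) applies. ∎

**Theorem 2.1.** *If $(D,A)$ is stable, then small changes of $D$, $A$ and $F$ do not change the homeomorphism type of $L(D,A)$. The negative links of equivalent pairs have the same simple homotopy type.*

*Proof.* We verify the Mangasarian–Fromovitz condition at $x\in L(D,A)$ in its dual form. Suppose that

$$A^Tu+F^Tv-\alpha Dx+\beta x=0,$$

where $u,v,\alpha$ are non-negative and vanish on the inactive inequalities. Multiplying by $x^T$ gives $\beta=0$. If $\alpha>0$, then $x$ violates (1.2). Hence $\alpha=0$, and $(u,v)=0$ by (1.3).

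Only the values of the inequality functions near the unit sphere matter, so (T3) gives the first assertion. The homeomorphism type of the link is therefore constant along a path of stable pairs. The second assertion now follows from Lemma 2.2. ∎

## 3. Sufficiency of the Condition

**Theorem 3.1.** *Two stable pairs $(D,A)$ and $(D',A')$ for $F$, of the same size, are equivalent if and only if*

$$L(D,A)\simeq_sL(D',A').$$

*If $F$ admits a stable pair, then every finite simplicial complex has the simple homotopy type of the negative link of a stable pair for $F\oplus I_k$, for some $k$.*

For $R_0$-matrices $M$ and $M'$, possibly of different orders, we write $M\approx M'$ if some $M\oplus I_k$ and $M'\oplus I_{k'}$ are joined by a path of $R_0$-matrices. We write $M\sim M'$ if the path can be chosen symmetric. The matrix of order zero is allowed.

The first lemma moves a problem entirely into the dummy variables.

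**Lemma 3.1.** *Let $M$ be stable on a polyhedral cone $C\subset\mathbb R^n$, and let the columns of $V\in\mathbb R^{n\times N}$ generate $C$.*

(a) *For every small $\varepsilon>0$, the matrices $M\oplus I_N$ and $I_n\oplus(V^TMV+\varepsilon I_N)$ are joined by a path of matrices stable on $C\times\mathbb R^N_+$. The path is symmetric if $M$ is.*

(b) *If $C=\mathbb R^n_+$ and $V$ has no zero column, then $M\approx V^TMV$, and $M\sim V^TMV$ if $M$ is symmetric. In particular, renumbering the variables does not change the class.*

*Proof.* (a) With $T=[\alpha I_n\ \ \beta V]$, consider the matrices

$$T^TMT+\big((1-\alpha)I_n\oplus\varepsilon I_N\big).$$

Start from $(\alpha,\beta,\varepsilon)=(1,0,1)$. First decrease $\varepsilon$, then increase $\beta$ to $1$, and finally decrease $\alpha$ to $0$. Let $(x,y)$ belong to the set $S_0$ of one of these matrices, and put $z=\alpha x+\beta Vy\in C$.

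If $\alpha=1$, then $Mz\in C^*$ and $\beta(Vy)^TMz+\varepsilon\|y\|^2=0$. Hence $y=0$. It follows that $x\in S_0(M,C)$, so $x=0$.

If $\beta=1$, then

$$V^TMz\ge-\varepsilon y,\qquad z^TMz+(1-\alpha)\|x\|^2+\varepsilon\|y\|^2=0.\tag{3.1}$$

There is a constant $\kappa$ such that each $w\in C$ equals $V\lambda$ with $\lambda\ge0$ and $\|\lambda\|\le\kappa\|w\|$. Thus

$$w^TMz\ge-\varepsilon\kappa\|w\|\|y\|\quad\forall w\in C.\tag{3.2}$$

Taking $w=z$ and using (3.1), we get $\|y\|\le\kappa\|z\|$. Suppose that $z\ne0$ occurs for a sequence $\varepsilon\to0$. By (3.1) and (3.2), a limit $\bar z$ of $z/\|z\|$ satisfies $M\bar z\in C^*$ and $\bar z^TM\bar z\le0$. So $\bar z\in S_0(M,C)$, which is impossible. Hence, for small $\varepsilon$, we have $z=0$ and $y=0$. Then $\alpha x=0$ and $(1-\alpha)\|x\|^2=0$, so $x=0$.

(b) If $y\in S_0(V^TMV)$, then $Vy\in S_0(M)$, and therefore $y=0$. So the path in (a) extends to $\varepsilon=0$.

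Let $P$ be a permutation matrix. We have just shown that both $M\oplus I_n$ and $P^TMP\oplus I_n$ are joined to $I_n\oplus P^TMP$. This proves the assertion on renumbering, which allows us to move the block $I_n$ to the end. ∎

**Lemma 3.2.** *Let $M$ be symmetric. Suppose that the matrix $M'$ obtained by deleting the row and column with index $v$ is an $R_0$-matrix. Then $M$ is an $R_0$-matrix and $M\sim M'$ in each of the following cases:*

(a) *row $v$ is non-negative and $M_{vv}>0$;*

(b) *$M$ is an $R_0$-matrix and, for some $w\ne v$, one has $M_{vj}\ge M_{wj}$ for all $j$.*

*Proof.* It suffices to move row and column $v$ to those of the unit matrix in such a way that every $y\in S_0$ has $y_v=0$. The remaining entries of $y$ then lie in $S_0(M')=\{0\}$.

In case (a), the straight segment has this property.

In case (b), first increase $M_{vv}$ until it exceeds $|M_{wv}|$. After any positive increase, $y_v>0$ would give $(My)_v>(My)_w\ge0$, contrary to complementarity. Next multiply the off-diagonal entries of row and column $v$ by $\theta$, and let $\theta$ decrease from $1$ to $0$. The resulting matrix satisfies

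$$(M^\theta y)_v\ge\theta(M^\theta y)_w+(M_{vv}-\theta^2M_{wv})y_v,$$

which again excludes $y_v>0$. At $\theta=0$ we are in case (a). ∎

Let $\Gamma$ be a graph with $N$ vertices, and let $B$ be the adjacency matrix of its complement. We put

$$G_\Gamma=KB-J,\qquad K>N.$$

The *clique complex* $X(\Gamma)$ has the cliques of $\Gamma$ as its simplices. It is realized as $\{y\in\Sigma:y^TBy=0\}$.

Let $\mathcal N[v]$ denote the closed neighborhood of a vertex $v$. We say that $v$ is *dominated* if $\mathcal N[v]\subset\mathcal N[w]$ for some $w\ne v$. A graph is *dismantlable* if successive deletions of dominated vertices reduce it to one vertex. We use the following result.

**(T4)** (Boulet, Fieux and Jouve [6, Theorem 2.10].) One has $X(\Gamma)\simeq_sX(\Gamma')$ if and only if $\Gamma'$ is obtained from $\Gamma$, up to isomorphism, by finitely many additions and deletions of vertices whose open neighborhoods induce dismantlable graphs.

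**Lemma 3.3.** *The matrix $G_\Gamma$ is an $R_0$-matrix, its class does not depend on $K>N$, and $L(G_\Gamma)\simeq_sX(\Gamma)$. If $X(\Gamma)\simeq_sX(\Gamma')$, then $G_\Gamma\sim G_{\Gamma'}$.*

*Proof.* A point $y\in S_0(G_\Gamma)\cap\Sigma$ would satisfy

$$(By)_i\ge1/K\ \text{ for all }i,\quad\text{with equality if }y_i>0.\tag{3.3}$$

Let $j$ be a vertex of maximal weight, so that $y_j\ge1/N>1/K$. The equalities in (3.3) show that $j$ is adjacent to all other vertices of the support. Hence $(By)_j=0$, a contradiction. This proves the first two assertions.

The link is homeomorphic to $\{y\in\Sigma:y^TBy\le1/K\}$. So the third assertion follows from Lemma 2.1 and Theorem 2.1.

For the last assertion, take $K$ larger than the orders of all graphs involved. Deleting a dominated vertex preserves the class by Lemma 3.2(b). We claim that deleting an edge $uv$ also preserves the class if

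$$\mathcal N[u]\cap\mathcal N[v]\subset\mathcal N[w]\quad\text{for some }w\notin\{u,v\}.\tag{3.4}$$

Let $B_{uv}=B_{vu}=\theta$ increase from $0$ to $1$, and suppose that (3.3) holds for some $\theta$ and $y\in\Sigma$. As before, a vertex of maximal weight is adjacent in $\Gamma$ to all other vertices of the support. By (3.3) it must be $u$ or $v$, say $u$, and $\theta y_v=1/K$. Then

$$\theta y_u\le(By)_v=1/K=\theta y_v,$$

so $v$ also has maximal weight. The support therefore lies in $\mathcal N[u]\cap\mathcal N[v]$. By (3.4), $(By)_w=0$, contrary to (3.3). This proves the claim.

Now suppose that the open neighborhood of $v$ is dismantlable. If $u$ is dominated by $w$ within this neighborhood, then (3.4) holds and the edge $uv$ can be deleted. Repeating this leaves $v$ with one neighbor. Then $v$ is dominated and can be deleted. It remains to apply (T4). ∎

To reach a graph form from an arbitrary matrix, we discretize $\Sigma\subset\mathbb R^n$. Let $0<r\le1/42$. An *$r$-net* is a finite set $X\subset\Sigma$ which contains the unit vectors $e_i$ and comes within distance $r^2$ of every point of $\Sigma$. Let $V$ be the matrix whose columns are the points of $X$, and put

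$$W_{vu}=(\|v-u\|^2-r^2)^+\qquad(u,v\in X).$$

**Lemma 3.4.** *Let $H$ be a square matrix indexed by $X$, let $K\ge0$, and let $y\in S_0(H+KW)$ satisfy $\mathbf 1^Ty=1$. Let $Y\subset X$ be the support of $y$. Let $z$ and $R$ be the center and the radius of the smallest ball containing $Y$.*

(a) *Suppose that $g\in\mathbb R^n$ and $|(Hy)_v-g^Tv|\le\eta$ for all $v\in Y$ and all $v\in X$ with $\|v-z\|\le r$. Then, with $\omega=\eta+r^2\|g\|$,*

$$|g^Tz|\le17\omega,\qquad g\ge-\frac{180\,\omega}{r}\mathbf 1.$$

(b) *If $X$ is fixed and $H$ ranges over a bounded set, then $R\le r$ for all sufficiently large $K$.*

*Proof.* (a) The center $z$ is a convex combination $\sum\alpha_uu$ of points $u\in Y$ with $\|u-z\|=R$. In particular, $z\in\Sigma$. Put $P_v=K(Wy)_v$ and $p=\sum\alpha_uP_u\ge0$. We first show that

$$P_v\le\tfrac89\,p\quad\text{if }v\in X,\ \|v-z\|\le r/6.\tag{3.5}$$

If $R<r/2$, then $P_v=0$. Suppose that $R\ge r/2$, and let $a\in Y$. Since $\|z-a\|\le R$, and $(t+\frac13)^2\le\frac89(t^2+1)$ for $0\le t\le1$, we have

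$$\|v-a\|^2\le\Big(\|z-a\|+\frac R3\Big)^2\le\frac89\big(\|z-a\|^2+R^2\big)=\frac89\sum_u\alpha_u\|u-a\|^2.$$

The function $t\mapsto(t-r^2)^+$ is convex, non-decreasing and zero at $0$. Hence $W_{va}\le\frac89\sum_u\alpha_uW_{ua}$, and (3.5) follows.

We have $(Hy)_v\ge-P_v$ on $X$, with equality on $Y$. The equalities give $g^Tz\le\eta-p$. Any $z'\in\Sigma$ with $\|z'-z\|\le r/7$ lies within $r^2$ of a point $v$ to which (3.5) applies. Therefore

$$g^Tz'\ge-\tfrac89p-\omega.$$

Taking $z'=z$, we obtain $p\le18\omega$ and $-17\omega\le g^Tz\le\omega$. Taking $z'=z+\frac r{10}(e_i-z)$, we then obtain $\frac r{10}g_i\ge-18\omega$.

(b) For $u,v\in Y$ we have

$$KW_{vu}y_u\le-(Hy)_v\le\max_{i,j}|H_{ij}|.\tag{3.6}$$

Let $u$ have maximal weight, so that $y_u\ge1/|X|$. For large $K$, (3.6) forces $W_{vu}=0$ for all $v\in Y$. Thus $Y$ lies in the ball of radius $r$ about $u$. ∎

**Lemma 3.5.** *Let $M$ be an $R_0$-matrix. For all small $r$, every $r$-net and every $K\ge0$, the matrix $V^TMV+KW$ is an $R_0$-matrix and $M\approx V^TMV+KW$. If $M$ is symmetric, then $\approx$ can be replaced by $\sim$.*

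*Proof.* Suppose that $y\in S_0(V^TMV+KW)$ and $\mathbf 1^Ty=1$. Put $x=Vy\in\Sigma$. Lemma 3.4(a), with $g=Mx$ and $\eta=0$, gives $Mx\ge-180\|M\|r\mathbf 1$. Moreover, $x^TMx=-Ky^TWy\le0$.

If this happened for a sequence $r\to0$, a limit of $x$ would belong to $S_0(M)\cap\Sigma$. So, for small $r$, all the matrices in question are $R_0$-matrices. Decrease $K$ to zero and apply Lemma 3.1(b). ∎

**Lemma 3.6.** *For every symmetric $R_0$-matrix $M$ there is a graph $\Gamma$ with $M\sim G_\Gamma$.*

*Proof.* Put $q(x)=x^TMx$. After a small perturbation, the diagonal of $M$ has no zero entry. Then $\{q\ne0\}$ is dense in $\Sigma$ and contains the unit vectors, so we can choose our nets inside it. We choose first a small $r$, then an $r$-net $X$, and then a large $K$. By Lemma 3.5, $M\sim V^TMV+KW$.

*Step 1.* For $0\le\theta\le1$, let

$$H^\theta_{vu}=(1-\theta)v^TMu+\tfrac\theta2\big(q(v)+q(u)\big).$$

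We claim that $H^\theta+KW$ is an $R_0$-matrix. Otherwise, take $y$ and $z$ as in Lemma 3.4, and put $x=Vy$. By part (b) of that lemma, $x$ and all points of $Y$ lie within $r$ of $z$. We have $(H^\theta y)_v=\psi(v)$, where

$$\psi(v)=(1-\theta)v^TMx+\tfrac\theta2q(v)+\tfrac\theta2\sum_uy_uq(u).$$

Here $\psi(z)=q(z)+O(r)$ and $\nabla\psi(z)=Mz+O(r)$, with constants depending only on $M$. On $\Sigma$, the first-order Taylor polynomial of $\psi$ at $z$ is $g^Tv$, where

$$g=\nabla\psi(z)+\big(\psi(z)-z^T\nabla\psi(z)\big)\mathbf 1=Mz+O(r).$$

Lemma 3.4(a) applies with $\eta=O(r^2)$. It gives $Mz\ge-O(r)\mathbf 1$ and $z^TMz=O(r)$. For small $r$ this contradicts $S_0(M)=\{0\}$, by compactness of $\Sigma$.

*Step 2.* We have reached the matrix with entries

$$\tfrac12(f_v+f_u)+KW_{vu},\tag{3.7}$$

where $f_u=q(u)\ne0$. Move each $f_u$ linearly to its sign, and each positive entry of $W$ linearly to $1$. The numbers $|f_u|$ and the positive entries of $W$ stay bounded and bounded away from zero.

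Suppose that $y$ belongs to the set $S_0$ of one of these matrices and $\mathbf 1^Ty=1$. Put $\bar f=\sum y_uf_u$. By (3.6), which uses only that $W$ is non-negative, the points $u$ of the support with $(Wy)_u>0$ have total weight $O(1/K)$. Every other point of the support satisfies $f_u=-\bar f$. Averaging gives $\bar f=-\bar f+O(1/K)$. Hence $f_u=O(1/K)$ for some $u$, which is impossible for large $K$.

*Step 3.* At the end of this deformation, the rows of (3.7) with $f_v=1$ are non-negative and have diagonal entry $1$. The principal submatrix on the other indices is $G_\Gamma$. Here $\Gamma$ has the vertex set $\{u\in X:q(u)<0\}$, and two vertices are adjacent when their distance is at most $r$. Repeated use of Lemma 3.2(a) completes the proof. ∎

*Proof of Theorem 3.1.* Necessity is contained in Theorem 2.1. For sufficiency, we may pass to first extensions and assume that $s\ge1$.

By Lemma 3.1(a), extensions of the two pairs can be joined, without moving $A$ and $A'$, to pairs

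$$(I_n\oplus M,[A\ \ 0])\quad\text{and}\quad(I_n\oplus M',[A'\ \ 0]),$$

where $M$ and $M'$ are symmetric $R_0$-matrices. Theorem 2.1 and Lemma 2.2 give $L(M)\simeq_sL(M')$. By Lemma 3.6, $M\sim G_\Gamma$ and $M'\sim G_{\Gamma'}$ for some graphs. The links of these graph forms have the same simple homotopy type, so Lemma 3.3 yields $M\sim M'$.

It remains to move $A$ to $A'$ while the first block of the matrix is $I_n$. Since $I_n$ is stable on every cone, only (1.3) has to be preserved. Let $A_0$ be the $m\times n$ matrix all of whose rows equal the first row of $F$. A point with $Ax>0$ and $Fx>0$ shows that (1.3) holds on the segment from $A$ to $A_0$. The same is true for $A'$. Hence the two pairs are equivalent.

Finally, the barycentric subdivision of a finite complex is a clique complex $X(\Gamma)$. If $A$ satisfies (1.3), the stable pair $(I_n\oplus G_\Gamma,[A\ \ 0])$ realizes its simple homotopy type, by Lemmas 2.2 and 3.3. ∎

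## 4. The Number of Classes

Let $\rho(n)$ be the number of connected components of the set of symmetric $R_0$-matrices of order $n$. Let $\sigma(n)$ be the number of equivalence classes among these matrices. Clearly $\sigma(n)\le\rho(n)$, and $\sigma$ is non-decreasing. Without constraints, both numbers would be $n+1$.

**Theorem 4.1.** *Both $\log_2\rho(n)$ and $\log_2\sigma(n)$ are equal to $(\frac12+o(1))n^3$.*

For $Y\subset\{0,1\}^n$, let $T(Y)$ be the number of sign patterns on $Y$ of polynomials of degree at most two which have no zero on $Y$. Baldi and Vershynin [3] proved that

$$\log_2T(\{0,1\}^n)=\big(\tfrac12+o(1)\big)n^3.\tag{4.1}$$

We need the lower bound on a single layer of a cube.

**Lemma 4.1.** *Let $\nu=n+\lceil2n^{2/3}\rceil$, $h=\lfloor n/2+n^{2/3}\rfloor$ and $Y=\{x\in\{0,1\}^\nu:\mathbf 1^Tx=h\}$. Then $\log_2T(Y)\ge(\frac12-o(1))n^3$.*

*Proof.* Each point of $\{0,1\}^n$ defines, by evaluation, a hyperplane in the space of multilinear polynomials of degree at most two. The number $T$ counts the regions of the resulting arrangement. The number of regions of a central arrangement equals the number of its subsets containing no broken circuit [20]. These subsets are independent, so here they have at most $n^2$ elements. Such a subset also contains no broken circuit of any subarrangement in which it lies.

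Let $U=\{x\in\{0,1\}^n:|\mathbf 1^Tx-n/2|\le n^{2/3}\}$. Apply $x_i\mapsto1-x_i$ to a uniformly random set of coordinates. This does not change $T(U)$. By Hoeffding's inequality, the image of $U$ contains any given $n^2$ points with probability at least $1-2n^2\exp(-2n^{1/3})$. Taking expectations, we get $T(U)\ge(1-o(1))T(\{0,1\}^n)$.

Every point of $U$ can be completed to a point of $Y$. Hence $T(Y)\ge T(U)$, and (4.1) applies. ∎

*Proof of Theorem 4.1.* A matrix without vanishing principal minors is an $R_0$-matrix, and such matrices are dense. So $\rho(n)$ is at most the number of components of the complement of $2^n-1$ hypersurfaces of degree at most $n$ in $\mathbb R^\ell$, where $\ell=n(n+1)/2$. By Warren's bound [24, Theorem 2],

$$\rho(n)\le2(2n)^\ell\sum_{k\le\ell}2^k\binom{2^n}{k}=2^{n^3/2+O(n^2\log n)}.$$

For the lower bound, we encode sign patterns on $Y$ in the homotopy type of a link, using only $o(n)$ further variables.

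*Step 1.* Let $l=\lfloor\frac14\log_2\nu\rfloor$, and divide the $\nu$ coordinates into $\mu=\lceil\nu/l\rceil$ blocks of size at most $l$. Let $\lambda_i(x)$ be the linear form which reads block $i$ as a binary number. Put

$$\Xi=\{1,\dots,\mu\}^2\times\{0,\dots,4^l-1\},\qquad\text{so that }|\Xi|\le\nu^{5/2}.$$

Represent a sign pattern by a polynomial $E$ of degree at most two with $0<|E|<1$ on $Y$. For $\xi=(i,j,\tau)\in\Xi$, define

$$p_\xi=E+\lambda_i+2^l\lambda_j-\tau,\qquad N_\xi=|\{x\in Y:p_\xi(x)<0\}|.$$

The polynomial $p_\xi$ has no zero on $Y$.

We claim that the family $(N_\xi)$ determines the sign pattern. Up to a term independent of $E$, the number $N_\xi$ counts the points of $Y^-=\{x\in Y:E(x)<0\}$ at which $\lambda_i+2^l\lambda_j=\tau$. This equation determines the coordinates in blocks $i$ and $j$. So $(N_\xi)$ determines the sum over $Y^-$ of every polynomial of degree at most two.

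Now we use Chow's argument [9]. If another set $Y'\subset Y$ gives the same sums, then

$$\sum_{x\in Y^-\setminus Y'}E(x)=\sum_{x\in Y'\setminus Y^-}E(x).$$

The terms on the left are negative and those on the right are positive. Hence $Y'=Y^-$.

*Step 2.* For small $\varepsilon>0$, put

$$g_\xi(x)=h-\|x\|^2+\varepsilon p_\xi(x),\qquad Z_\xi=\{x\in h\Sigma\subset\mathbb R^\nu:g_\xi(x)\le0\}.$$

The function $g_\xi$ is concave. On a face of $h\Sigma$ with $k$ vertices, $h-\|x\|^2$ has the maximum $h-h^2/k$, attained only at the barycenter. So the maximum of $g_\xi$ on this face is negative if $k<h$ and positive if $k>h$. If $k=h$, the barycenter is a point of $Y$, and the maximum has the sign of $p_\xi$ at that point.

We compute the Euler characteristic by its additivity for semialgebraic sets [4]. An open face on which $g_\xi\le0$ contributes $(-1)^{k-1}$. Any other open face contributes zero, because the part removed from it is non-empty, relatively open and convex. Hence

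$$\chi(Z_\xi)=\sum_{k=1}^{h-1}(-1)^{k-1}\binom\nu k+(-1)^{h-1}N_\xi.\tag{4.2}$$

The set $Z_\xi$ is connected. Indeed, it contains all edges of $h\Sigma$, since $h\ge3$ for large $n$. By concavity, any other point of it can be moved along a line to a smaller face without increasing $g_\xi$.

*Step 3.* Introduce non-negative variables $x\in\mathbb R^\nu$, $y^1,y^2\in\mathbb R^\mu$ and $y^3\in\mathbb R^{4^l}$. Put $t=\mathbf 1^Tx/h$, and let $\tilde E$ be the quadratic form obtained by homogenizing $E$ with $t$. Consider the quadratic forms

$$\pi=\sum_{a=1}^3\Big((\mathbf 1^Ty^a-t)^2+\sum_{i<j}y^a_iy^a_j\Big),$$

$$g=ht^2-\|x\|^2+\varepsilon\Big(\tilde E(x)+\sum_i(y^1_i+2^ly^2_i)\lambda_i(x)-t\sum_\tau\tau y^3_\tau\Big).$$

We have $\pi\ge0$ on the orthant. At a non-zero point with $\pi=0$, we have $t>0$, and each $y^a/t$ is a unit coordinate vector. Thus $Z=\Sigma\cap\{\pi=0,\ g\le0\}$ is homeomorphic to the disjoint union of the sets $Z_\xi$.

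Apply Lemma 2.1 to the family $\Sigma\cap\{g\le0,\ \pi+\theta g\le0\}$, $0\le\theta\le1$. It shows that the link of $g+K\pi$ has the homotopy type of $Z$ for large $K$. By the same lemma, subtracting $\delta I$ from the matrix of this form preserves the type for small $\delta>0$. For all but finitely many $\delta$, no principal minor vanishes. We obtain a symmetric $R_0$-matrix of order $\nu+2\mu+4^l=n+o(n)$.

By Theorem 2.1, the class of this matrix determines the Euler characteristics of the components of $Z$. By (4.2), it determines $(N_\xi)$ up to a permutation of $\Xi$. Therefore

$$\sigma(\nu+2\mu+4^l)\ge T(Y)/|\Xi|!\,.$$

Since $\log|\Xi|!=o(n^3)$, Lemma 4.1 and the monotonicity of $\sigma$ complete the proof. ∎

## 5. Solvability, Undecidability and the Degree

The next theorem determines exactly when the class of a problem guarantees the existence of a KKT point.

**Theorem 5.1.** *For a stable pair $(D,A)$, the following statements are equivalent:*

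(i) *$L(D,A)$ is not contractible;*

(ii) *for every stable pair equivalent to an extension of $(D,A)$, the KKT point set is non-empty for all vectors $c,b,d$ of the appropriate sizes.*

*Proof.* Assume (i). By Theorem 2.1 and Lemma 2.2, it suffices to treat $(D,A)$ itself. Suppose that $S(D,A,c,b,F,d)=\emptyset$. For $\gamma\in\mathbb R$, consider the form

$$x^TDx+2t\,c^Tx+\gamma t^2\quad\text{on the cone}\quad Ax\ge tb,\ Fx\ge td,\ t\ge0.$$

The constraints satisfy (1.3). A KKT point $(x,t)$ of this homogeneous problem with $t>0$ would give the KKT point $x/t$ of (1.1). If $t=0$, then $x=0$ by (1.2). So all these problems are stable, and their links are homeomorphic by Theorem 2.1.

Take $\gamma=\pm\lambda^{-2}$ and substitute $t=\lambda t'$. As $\lambda\downarrow0$, the data tend to the stable pairs $(D\oplus(\pm1),[A\ \ 0])$ for $F\oplus I_1$. Hence the links of these two pairs are homeomorphic. For the sign $+$, the link has the type of $L(D,A)$. For the sign $-$, it is contracted by the normalization of the homotopy $((1-\theta)x,(1-\theta)t'+\theta)$. This contradicts (i).

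Conversely, suppose that $L(D,A)$ is contractible. The Whitehead group of the trivial group vanishes [10], so $L(D,A)$ has the simple homotopy type of a point. By Theorem 3.1, the first extension of $(D,A)$ is equivalent to $(I_n\oplus(-1),[A\ \ 0])$. Give the last variable $y\ge0$ the linear coefficient $-1$. A KKT point would then satisfy $-y-1\ge0$, so (ii) fails. ∎

**Corollary 5.1.** *No algorithm decides whether a symmetric $R_0$-matrix with integer entries is equivalent to $I\oplus(-1)$. The number of dummy variables needed to join two equivalent symmetric $R_0$-matrices of order $n$ has no computable bound in terms of $n$.*

*Proof.* Contractibility of finite simplicial complexes is undecidable, by a theorem of Novikov (see [23, Appendix]). From a complex one computes the graph $\Gamma$ of its barycentric subdivision and the matrix $G_\Gamma$ with $K=N+1$. This matrix is equivalent to $I\oplus(-1)$ if and only if the complex is contractible.

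For fixed $k$, the stable matrices of order $n+k$ form a semialgebraic set, in which path connectedness of two rational points is decidable [4]. A computable bound on $k$ would therefore give a decision procedure. ∎

We now drop the symmetry requirement. The *degree* of an $R_0$-matrix $M$ is the Brouwer degree at $0$ of the map $w\mapsto Mw^+-w^-$.

**Theorem 5.2.** *For arbitrary $R_0$-matrices, $M\approx M'$ if and only if $\deg M=\deg M'$. If $M$ is symmetric, then $\deg M=1-\chi(L(M))$.*

*Proof.* The degree is preserved along paths of $R_0$-matrices and by extensions. For the converse, we may assume that both matrices have order $n\ge2$.

*Step 1.* Call a continuous map $g:\Sigma\to\mathbb R^n$ *admissible* if no $u\in\Sigma$ satisfies $g(u)\ge0$ and $u^Tg(u)=0$. Extend $g$ to the orthant by positive homogeneity. Then $\Phi_g(w)=g(w^+)-w^-$ vanishes only at $0$, and its degree is preserved by admissible homotopies.

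For small $\varepsilon>0$, the maps with components

$$(1-\theta+\theta u_i)g_i(u)-\varepsilon,\qquad0\le\theta\le1,$$

are admissible. Indeed, a violating point would satisfy $g(u)>0$ and $\sum u_i^2g_i(u)\le\varepsilon$, and a limit of such points as $\varepsilon\to0$ would violate the admissibility of $g$. For $\theta=1$, the map has a negative component at every point near the relative boundary $\partial\Sigma$. Taking convex combinations with $-\mathbf 1$ there, we deform $g$ admissibly until $g=-\mathbf 1$ on $\partial\Sigma$.

A map with this boundary value is admissible if and only if it has no zero. It then represents an element of $\pi_{n-1}(\mathbb R^n\setminus\{0\})=\mathbb Z$. On the unit sphere of the $\ell^1$ norm, $\Phi_g$ equals $g$ on $\Sigma$ and sends the remaining points into the convex set $-\mathbb R^n_+\setminus\{0\}$. So this element is the degree of $\Phi_g$. By Hopf's theorem, $\deg M=\deg M'$ gives an admissible homotopy $g_t$ from $u\mapsto Mu$ to $u\mapsto M'u$.

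*Step 2.* Choose a small $r$, an $r$-net, and then a large $K$. Put $H^t_{vu}=v^Tg_t(u)$. We claim that $H^t+KW$ is an $R_0$-matrix for all $t\in[0,1]$.

Otherwise, Lemma 3.4 applies with $g=\sum_uy_ug_t(u)$ and $\eta=0$. It gives $R\le r$, $g\ge-O(r)\mathbf 1$ and $g^Tz=O(r^2)$. By uniform continuity, $g-g_t(z)\to0$ as $r\to0$. A limit of $(t,z)$ would thus violate admissibility.

The path $H^t+KW$ joins $V^TMV+KW$ to $V^TM'V+KW$. By Lemma 3.5, $M\approx M'$.

*Step 3.* By Lemmas 3.3 and 3.6, it suffices to prove the formula for $G_\Gamma$ with $K>2N$. The maximal-weight argument of Lemma 3.3 shows that $G_\Gamma-\theta I$ is an $R_0$-matrix for $0\le\theta\le1$. Put $M=G_\Gamma-I$, and solve $Mw^+-w^-=-\mathbf 1$.

The solution $w=-\mathbf 1$ has index $1$. For any other solution, let $y=w^+$ and $a=\mathbf 1^Ty>0$. On the support of $y$,

$$K(By)_i=a+y_i-1\le2a.$$

So a vertex $j$ of maximal weight has $(By)_j=0$ and $y_j=1-a$. It follows that $K(By)_i=y_i-y_j\le0$ on the support. Hence the support is a clique $Q$, and $y_i=1/(|Q|+1)$ on $Q$.

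Conversely, each clique gives such a solution, and $w$ has no zero component. Its index is the sign of $\det(-J-I)$ in order $|Q|$, which is $(-1)^{|Q|}$. Summing the indices gives $1-\chi(X(\Gamma))$. ∎

We close with three examples.

*Example 1.* Let $m=s=0$. Then $D$ is stable if and only if it is non-singular. If $D$ has $k$ negative eigenvalues, a linear change of variables and Lemma 2.2 show that its link has the simple homotopy type of $S^{k-1}$. Thus the invariant of Theorem 3.1 reduces to Sylvester's inertia.

*Example 2.* Let $\Gamma$ be the disjoint union of a 4-cycle and a vertex, and take $K=6$:

$$G_\Gamma=\begin{bmatrix}-1&-1&5&-1&5\\-1&-1&-1&5&5\\5&-1&-1&-1&5\\-1&5&-1&-1&5\\5&5&5&5&-1\end{bmatrix}.$$

The link has the type of a circle together with an isolated point. So the degree is zero and gives no information on solvability. Nevertheless, by Theorem 5.1, the sign-constrained problem has a KKT point for every $c$. The same holds for every symmetric matrix equivalent to $G_\Gamma$. By Theorem 5.2, a path of non-symmetric $R_0$-matrices leads from an extension of $G_\Gamma$ to $I\oplus(-1)$, for which this property fails.

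*Example 3.* The lens spaces $L_{7,1}$ and $L_{7,2}$ are homotopy equivalent but have different simple homotopy types [10]. Their graph forms, extended to the same order, define two stable QP problems with equal degrees and homotopy equivalent links. By Theorem 3.1, no path of stable QP problems joins them, however many dummy variables are added.
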